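\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{\textbf{Thick sets, spectral inequality, interpolation inequality and observability for the heat equation in $\R^n$: a short proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of G.~Wang, M.~Wang, C.~Zhang and Y.~Zhang: for a measurable subset of $\R^n$, thickness is equivalent to the spectral inequality, to the H\"older-type interpolation inequality for the heat equation, and to the observability inequality for that equation. We obtain the spectral inequality from a counting argument, Lagrange interpolation of $e^{i\lambda t}$ and Plancherel's theorem. No partition into cubes, Remez inequality or complex analysis is used. We obtain observability from one weighted integration in time. Finally, two short supplements recover Kovrijkine's dependence on the thickness parameters and the observability from thick sets over time sets of positive measure.
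\end{abstract}

\tableofcontents

\section{Introduction}

The equation studied here is
\begin{equation}\label{heat}
\partial_tu-\triangle u=0\quad\text{in }(0,\infty)\times\R^n,\qquad u(0,\cdot)\in L^2(\R^n).
\end{equation}
Its observable sets were determined in \cite{WWZZ} and, independently, in \cite{EV}. We give a simpler proof of the four-way equivalence in \cite{WWZZ}.

\paragraph{Notation}
For a measurable $D\subset\R^n$, the symbols $|D|$, $\chi_D$ and $\|f\|_D$ stand for its measure, its indicator function and the norm of $f$ in $L^2(D)$. We abbreviate $\|f\|_{\R^n}$ to $\|f\|$. We put $Q=(-\frac12,\frac12)^n$ and $B_N=\{\xi\in\R^n:|\xi|<N\}$. The Fourier transform is $\widehat f(\xi)=(2\pi)^{-n/2}\int e^{-ix\cdot\xi}f(x)\dd x$, and $\operatorname{supp}\widehat f\subset B_N$ means that $\widehat f=0$ a.e.\ outside $B_N$. A solution of \eqref{heat} is a function $u(t)=u(t,\cdot)$ with $\widehat{u(t)}=e^{-t|\xi|^2}\widehat{u(0)}$. In particular, $\|u(t)\|$ is nonincreasing.

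\subsection{Thick sets and three inequalities}

Let $E\subset\R^n$ be measurable. The following four properties are defined as in \cite{WWZZ}.

\paragraph{Thickness}
{\it Given $\gamma>0$ and $L>0$, we call $E$ $\gamma$-thick at scale $L$ when
\begin{equation}\label{thick}
|E\cap(x+LQ)|\ge\gamma L^n\quad\text{for all }x\in\R^n.
\end{equation}}
This forces $\gamma\le1$.

\paragraph{The observability inequality}
{\it For every $T>0$ there is $C_{obs}>0$ such that all solutions of \eqref{heat} obey
\begin{equation}\label{obs}
\|u(T)\|^2\le C_{obs}\int_0^T\|u(t)\|_E^2\dd t.
\end{equation}}

\paragraph{The H\"older-type interpolation inequality}
{\it For every $\theta\in(0,1)$ there is $C_{Hold}>0$ such that, for all $T>0$, all solutions of \eqref{heat} obey
\begin{equation}\label{hold}
\|u(T)\|^2\le e^{C_{Hold}(1+\frac1T)}\,\|u(T)\|_E^{2\theta}\,\|u(0)\|^{2(1-\theta)}.
\end{equation}}
Two comments concern the origin of \eqref{obs} and \eqref{hold}.
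\begin{description}
\item[$(a_1)$] The use of spectral inequalities to prove observability goes back to Lebeau and Robbiano \cite{LR}. Miller \cite{M} gave a direct form of their iteration.
\item[$(a_2)$] In \cite{WWZZ}, the inequality \eqref{hold} comes from a splitting of frequencies, following \cite{AEWZ}. It is then turned into \eqref{obs} by the telescoping series of Phung and Wang \cite{PW}.
\end{description}

\paragraph{The spectral inequality}
{\it There is $C_{spec}>0$ such that, for all $N>0$ and all $f\in L^2(\R^n)$ with $\operatorname{supp}\widehat f\subset B_N$,
\begin{equation}\label{spec}
\|f\|^2\le e^{C_{spec}(1+N)}\|f\|_E^2.
\end{equation}}
That thick sets satisfy \eqref{spec} is a quantitative form of the theorem of Logvinenko--Sereda \cite{LS} and Kacnel'son \cite{Ka}. It is the hard part of the equivalence. We know of the following approaches to it.
\begin{description}
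\item[$(b_1)$] The classical one rests on the subharmonicity of the logarithm of the modulus of an analytic function and on harmonic measure; see \cite{HJ}.
\item[$(b_2)$] Kovrijkine \cite[Theorems 1 and 3]{K} separates good cubes from bad ones. On a good cube he estimates $f$ along a segment, using Blaschke products and the inequalities of Harnack and Remez. This gives the optimal dependence on $\gamma$. The proof in \cite{WWZZ} follows this route and quotes Kovrijkine's local lemma.
\item[$(b_3)$] One can instead approximate $f$ on each cell of a partition by a Taylor polynomial, apply a Remez inequality, and absorb the remainder. This is done in \cite[Theorem $2'$]{K} and in the short proof of Marbach \cite[Section A.5]{Ma}.
\item[$(b_4)$] For $n=1$, Badalucco and Franchi \cite[Appendix A]{BF} sketch a proof by Lagrange interpolation. They select good intervals and bound the derivatives of $f$ there in the supremum norm. Chebyshev's inequality then supplies separated nodes at which $f$ is small. Related uses of interpolation appear in \cite{NSV,GLMO}.
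\end{description}

\subsection{Aim, motivation and main result}

\noindent{\bf Aim} We want a proof of the whole equivalence, in every dimension, that needs nothing deeper than the theorems of Rolle, Tonelli and Plancherel.

\medskip
\noindent{\bf Motivation} The proofs in $(b_2)$--$(b_4)$ establish a local estimate on each cell and add the results. Much of their work goes into this localization. Yet the condition on $\widehat f$ is invariant under translations, so it is natural to compare $f$ with its own translates on all of $\R^n$ at once.

\medskip
\noindent{\bf Main Result} We prove the following statement, which is \cite[Theorem 1.1]{WWZZ}.

\begin{theorem}\label{main}
For a measurable set $E\subset\R^n$, each of the following conditions implies the other three:
\begin{description}
\item[(i)] the thickness condition \eqref{thick}, for some $\gamma>0$ and $L>0$;
\item[(ii)] the spectral inequality \eqref{spec};
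\item[(iii)] the H\"older-type interpolation inequality \eqref{hold};
\item[(iv)] the observability inequality \eqref{obs}.
\end{description}
\end{theorem}

We comment on the proof and on what it borrows.
\begin{description}
\item[$(c_1)$] The idea for (i)$\Rightarrow$(ii) is as follows. Suppose that $m$ points $x+sy$, $s\in S$, lie in $E$. Then $f(x)$ is close to a linear combination of the values of $f$ at those points. For fixed $S$ and $y$, the error is a Fourier multiplier of norm at most $(CN/m)^m$. The usable sets $S$ vary with $x$, but they can be drawn from a fixed list of at most $C^m$ sets. The error beats this count once $m$ is a large multiple of $N$.
\item[$(c_2)$] The nodes do not depend on $f$, and the only function we interpolate is $e^{i\lambda t}$. As a result, we need no cells, no good and bad cubes, no Sobolev embedding, no sublevel sets, no polar coordinates and no Remez inequality. The argument is the same for all $n$.
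\item[$(c_3)$] Taking a degree proportional to $N$ and absorbing the remainder comes from $(b_3)$. Lagrange interpolation comes from $(b_4)$, which is the closest earlier work. Averaging over progressions and counting subsets are standard in combinatorics \cite{V,KST}. To our knowledge, their use here to remove the localization is new.
\item[$(c_4)$] For (iii)$\Rightarrow$(iv), a single application of H\"older's inequality replaces the telescoping series. It uses a weight of the type $e^{-c/t}$ found in \cite{M,PW}. The other two implications are condensed forms of the arguments in \cite{WWZZ,EV}.
\item[$(c_5)$] Theorem \ref{main} does not specify the constants. The $C_{spec}$ found in Section \ref{s2} has the order $\gamma^{-1/2}\ln(1/\gamma)$ as $\gamma\to0$, whereas \cite{K,WWZZ} have $\ln(1/\gamma)$. Proposition \ref{sharp} removes this loss with one extra step.
\end{description}

\subsection{Plan of the paper}

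Section \ref{s2} contains the complete proof of Theorem \ref{main}. Section \ref{s3}, which that proof does not use, recovers the explicit constants of \cite[Section 2]{WWZZ} and the version with measurable time sets.

\section{Proof of Theorem \ref{main}}\label{s2}

We follow the cycle
\[
{\bf (i)\Rightarrow(ii)\Rightarrow(iii)\Rightarrow(iv)\Rightarrow(i).}
\]
For the first implication, let $E$ be $\gamma$-thick at scale $L$. After changing $E$ by a null set, we may assume that it is Borel. Given an integer $m\ge1$, put
\[
K=\lceil 2^n/\gamma\rceil,\qquad M=Km,\qquad G=\Big\{1+\frac kM: k=1,\dots,M\Big\}\subset(1,2].
\]
Let $\mathcal S$ be the family of $m$-element subsets of $G$. Since $m!\ge(m/e)^m$, it has $\binom Mm\le(eK)^m$ members. For $S\in\mathcal S$ and $y\in LQ$, define
\[
X_{S,y}=\{x\in\R^n: x+sy\in E\text{ for all }s\in S\}.
\]
Thickness enters only through the next lemma.

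\begin{lemma}\label{count}
Every $F\in L^2(\R^n)$ satisfies
\[
\|F\|\le(eK)^{m/2}\sup_{S\in\mathcal S,\;y\in LQ}\|F\|_{X_{S,y}}.
\]
\end{lemma}

\begin{proof}
Fix $x\in\R^n$, and let $r(y)$ be the number of $s\in G$ with $x+sy\in E$. For each $s\in G$ we have $sLQ\supset LQ$, so \eqref{thick} gives
\[
|\{y\in LQ:x+sy\in E\}|=s^{-n}|E\cap(x+sLQ)|\ge2^{-n}\gamma L^n\ge L^n/K.
\]
Hence the mean of $r$ over $LQ$ is at least $M/K=m$. The number of $S\in\mathcal S$ with $x\in X_{S,y}$ is $\binom{r(y)}m\ge r(y)-m+1$. Therefore
\[
1\le\frac1{L^n}\int_{LQ}\sum_{S\in\mathcal S}\chi_{X_{S,y}}(x)\dd y.
\]
Multiply by $|F(x)|^2$, integrate in $x$, and recall that the sum has at most $(eK)^m$ terms.
\end{proof}

The second lemma is Lagrange's formula with nodes in $G$, evaluated at $0$.

\begin{lemma}\label{lagr}
For each $S\in\mathcal S$ there are real numbers $(c_s)_{s\in S}$ with $\sum_{s\in S}|c_s|\le(4eK)^m$ such that
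\begin{equation}\label{rem}
\Big|g(0)-\sum_{s\in S}c_sg(s)\Big|\le\frac{2^m}{m!}\max_{[0,2]}|g^{(m)}|\quad\text{for all }g\in C^m([0,2];\mathbb C).
\end{equation}
\end{lemma}

\begin{proof}
Write $S=\{s_1<\dots<s_m\}$ and set $c_{s_j}=\prod_{i\ne j}s_i/(s_i-s_j)$. Since $s_i\le2$ and $|s_i-s_j|\ge|i-j|/M$,
\[
\sum_{s\in S}|c_s|\le\sum_{j=1}^m\frac{(2M)^{m-1}}{(j-1)!\,(m-j)!}=\frac{(4M)^{m-1}}{(m-1)!}\le\frac{(4M)^m}{m!}\le(4eK)^m.
\]
In \eqref{rem} we may take $g$ real: multiply $g$ by a constant of modulus one that makes $g(0)-\sum c_sg(s)$ real, and pass to the real part. Let $P$ be the polynomial of degree less than $m$ that equals $g$ on $S$, so that $P(0)=\sum c_sg(s)$. Put $w(t)=\prod_{s\in S}(t-s)$ and $\kappa=(g(0)-P(0))/w(0)$. Then $g-P-\kappa w$ vanishes on $S\cup\{0\}$. By Rolle's theorem, $g^{(m)}(\tau)=\kappa\,m!$ for some $\tau\in[0,2]$. As $|w(0)|\le2^m$, this proves \eqref{rem}.
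\end{proof}

\begin{lemma}\label{lspec}
If $E$ is $\gamma$-thick at scale $L$, then \eqref{spec} holds with
\[
C_{spec}=3\big(1+9L\sqrt{nK}\big)\ln(4eK).
\]
\end{lemma}

\begin{proof}
Let $\operatorname{supp}\widehat f\subset B_N$, and put $b=\sqrt n\,LN$. Take $S\in\mathcal S$ and $y\in LQ$. For $\xi\in B_N$ we have $|y\cdot\xi|\le b/2$, so \eqref{rem} with $g(t)=e^{it\,y\cdot\xi}$ gives
\[
\Big|1-\sum_{s\in S}c_se^{is\,y\cdot\xi}\Big|\le\frac{b^m}{m!}\le\Big(\frac{eb}m\Big)^m.
\]
By Plancherel's theorem,
\[
\Big\|f-\sum_{s\in S}c_sf(\cdot+sy)\Big\|\le\Big(\frac{eb}m\Big)^m\|f\|.
\]
For $s\in S$ we have $X_{S,y}+sy\subset E$, whence $\|f(\cdot+sy)\|_{X_{S,y}}\le\|f\|_E$. Thus
\[
\|f\|_{X_{S,y}}\le(4eK)^m\|f\|_E+\Big(\frac{eb}m\Big)^m\|f\|,
\]
and Lemma \ref{count} yields
\[
\|f\|\le(eK)^{m/2}(4eK)^m\|f\|_E+\Big(\frac{e^{3/2}b\sqrt K}m\Big)^m\|f\|.
\]
Choose $m=\lceil9b\sqrt K\rceil$. Since $2e^{3/2}<9$, the last term is at most $\frac12\|f\|$. Absorbing it and squaring, we find
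\begin{equation}\label{final}
\|f\|^2\le4(eK)^m(4eK)^{2m}\|f\|_E^2\le(4eK)^{3m}\|f\|_E^2.
\end{equation}
The lemma follows, because $m\le1+9L\sqrt{nK}\,N$.
\end{proof}

The remaining three lemmas concern an arbitrary measurable set $E$.

\begin{lemma}\label{lhold}
If \eqref{spec} holds with $C_{spec}=c$, then \eqref{hold} holds for every $\theta\in(0,1)$, with
\[
C_{Hold}=\ln9+c+\frac{c^2}{8(1-\theta)}.
\]
\end{lemma}

\begin{proof}
We may assume that $\|u(0)\|=1$. Then $\|u(T)\|_E\le\|u(T)\|<1$. Take any $\varepsilon$ with $\|u(T)\|_E<\varepsilon<1$. Define $N>0$ by $e^{-TN^2}=\varepsilon$, and define $f$ by $\widehat f=\chi_{B_N}\widehat{u(T)}$. Then $\|u(T)-f\|\le\varepsilon$, and so $\|f\|_E\le2\varepsilon$. By \eqref{spec},
\[
\|u(T)\|\le\|f\|+\varepsilon\le3e^{c(1+N)/2}\varepsilon.
\]
Squaring, and using $cN\le2(1-\theta)TN^2+\frac{c^2}{8(1-\theta)T}$, we get
\[
\|u(T)\|^2\le9\exp\Big(c+\frac{c^2}{8(1-\theta)T}\Big)\varepsilon^{2\theta}.
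\]
Let $\varepsilon$ decrease to $\|u(T)\|_E$.
\end{proof}

\begin{lemma}\label{lobs}
If \eqref{hold} holds for $\theta=2/3$ with $C_{Hold}=C$, then \eqref{obs} holds for every $T>0$, with $C_{obs}=3T^{-1}e^{2C+12C/T}$.
\end{lemma}

\begin{proof}
Put $\varphi(t)=\|u(t)\|^2$ and $h(t)=\|u(t)\|_E^2$. On the time interval $[t/2,t]$, the inequality \eqref{hold} reads
\begin{equation}\label{half}
\varphi(t)\le e^{C(1+2/t)}\,h(t)^{2/3}\,\varphi(t/2)^{1/3}.
\end{equation}
In terms of $\psi(t)=e^{-6C/t}\varphi(t)$, this is
\[
\psi(t)\le e^C\,h(t)^{2/3}\,\psi(t/2)^{1/3}.
\]
Let $I=\int_0^T\psi\dd t<\infty$ and $H=\int_0^Th\dd t$. Since $\int_0^T\psi(t/2)\dd t\le2I$, H\"older's inequality gives $I\le e^CH^{2/3}(2I)^{1/3}$. Hence $I\le\sqrt2\,e^{3C/2}H$. As $\varphi$ is nonincreasing,
\[
\frac T2\,e^{-12C/T}\varphi(T)\le\int_{T/2}^T\psi\dd t\le I\le\sqrt2\,e^{3C/2}H.\qedhere
\]
\end{proof}

\begin{lemma}\label{lthick}
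If \eqref{obs} holds for $T=1$, then $E$ satisfies \eqref{thick} for some $\gamma>0$ and $L>0$.
\end{lemma}

\begin{proof}
The solution $v(t,x)=(1+t)^{-n/2}e^{-|x|^2/(4(1+t))}$ satisfies $0<v\le1$ and lies in $L^2((0,1)\times\R^n)$. Put $a=\|v(1)\|^2/(2C_{obs})$, and choose $L$ so large that $\int_0^1\|v(t)\|_{\R^n\setminus LQ}^2\dd t\le a$. For any $x_0\in\R^n$, applying \eqref{obs} to $v(t,x-x_0)$ gives
\[
2a\le\int_0^1\!\!\int_E v(t,x-x_0)^2\dd x\dd t\le|E\cap(x_0+LQ)|+a.
\]
This is \eqref{thick} with $\gamma=aL^{-n}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Lemmas \ref{lspec}, \ref{lhold}, \ref{lobs} and \ref{lthick} are, in this order, the four arrows of the cycle.
\end{proof}

\section{Sharper constants and measurable time sets}\label{s3}

\subsection{Dependence on the thickness parameters}

In Lemma \ref{lspec}, the interpolation error was multiplied by the factor $(eK)^{m/2}$ from Lemma \ref{count}. We can avoid this by subtracting a pointwise bound for the error before counting. The resulting dependence on $\gamma$ and $L$ is that of \cite[Theorem 3]{K} and \cite[Lemma 2.1]{WWZZ}.

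\begin{proposition}\label{sharp}
If $E$ is $\gamma$-thick at scale $L$ and $K=\lceil2^n/\gamma\rceil$, then \eqref{spec} holds with
\[
C_{spec}=3\big(2+5\sqrt n\,L\big)\ln(4eK)\le C(n)(1+L)\Big(1+\ln\frac1\gamma\Big).
\]
\end{proposition}

\begin{proof}
Let $\operatorname{supp}\widehat f\subset B_N$. Put $\rho=\sqrt n\,L$, $b=\rho N$ and $m=1+\lceil5b\rceil$. By Fourier inversion, $f$ is smooth and equals the sum of its Taylor series along every line. Write $|\nabla^jf|^2=\sum_{i_1,\dots,i_j}|\partial_{i_1}\cdots\partial_{i_j}f|^2$, and define
\[
R(x)=\sum_{k\ge0}\frac{\rho^{m+k}}{m!\,k!}\,|\nabla^{m+k}f(x)|.
\]
Plancherel's theorem gives $\|\nabla^jf\|\le N^j\|f\|$. Since $(2b)^m/m!\le e^{2b}$ and $e^3<2^5$,
\[
\|R\|\le\frac{b^m}{m!}e^b\|f\|\le2^{-m}e^{3b}\|f\|\le\tfrac12\|f\|.
\]
For $x\in\R^n$ and $y\in LQ$, let $g(t)=f(x+ty)$. The Cauchy--Schwarz inequality gives $|g^{(j)}(0)|\le(\rho/2)^j|\nabla^jf(x)|$. Expanding $g^{(m)}$ at $0$, we see that the right side of \eqref{rem} is at most $R(x)$. Hence $F=\max\{|f|-R,0\}$ satisfies
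\[
F(x)\le\sum_{s\in S}|c_s|\,|f(x+sy)|\quad\text{for all }S\in\mathcal S,\ y\in LQ,\ x\in\R^n,
\]
so that $\|F\|_{X_{S,y}}\le(4eK)^m\|f\|_E$. By Lemma \ref{count},
\[
\|f\|\le\|F\|+\|R\|\le(eK)^{m/2}(4eK)^m\|f\|_E+\tfrac12\|f\|.
\]
This gives \eqref{final} again, now with $m\le2+5\sqrt n\,LN$.
\end{proof}

Inserting this constant into Lemmas \ref{lhold} and \ref{lobs}, we recover \cite[Corollary 2.1]{WWZZ}.

\begin{corollary}
Let $E$ be $\gamma$-thick at scale $L$, and put $A=(1+L)^2(1+\ln\frac1\gamma)^2$. Then \eqref{hold} and \eqref{obs} hold with
\[
C_{Hold}=\frac{C(n)A}{1-\theta}\qquad\text{and}\qquad C_{obs}=e^{C(n)A(1+1/T)},
\]
where $C(n)$ depends only on $n$.
\end{corollary}

\subsection{Observation on measurable time sets}

Lemma 2.4 of \cite{WWZZ} allows the observation times to form any set of positive measure. That case reduces to Lemma \ref{lobs} if time is measured by the amount of observation already made. The same clock is used, within a telescoping argument, in \cite[Proposition 2.2]{WZ}.

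\begin{proposition}
Suppose that $E$ satisfies \eqref{hold} for $\theta=2/3$ with $C_{Hold}=C$. If $J\subset(0,T)$ is measurable and $|J|>0$, then all solutions of \eqref{heat} obey
\[
\|u(T)\|^2\le\frac3{|J|}\,e^{2C+12C/|J|}\int_J\|u(t)\|_E^2\dd t.
\]
\end{proposition}

\begin{proof}
Let $\mu(t)=|J\cap(0,t)|$, and let $\sigma(\tau)=\min\{t\in[0,T]:\mu(t)=\tau\}$ for $0<\tau\le|J|$. The function $\mu$ is nondecreasing and $1$-Lipschitz, so $\sigma(\tau)-\sigma(\tau/2)\ge\tau/2$. With $\varphi$ and $h$ as in Lemma \ref{lobs}, apply \eqref{hold} on $[\sigma(\tau/2),\sigma(\tau)]$. This shows that $\varphi\circ\sigma$ and $h\circ\sigma$ satisfy \eqref{half} on $(0,|J|]$. Since $\varphi\circ\sigma$ is bounded and nonincreasing, the rest of that proof gives
\[
\varphi(T)\le\varphi(\sigma(|J|))\le\frac3{|J|}\,e^{2C+12C/|J|}\int_0^{|J|}h(\sigma(\tau))\dd\tau.
\]
Finally, $\sigma(\tau)\le t$ if and only if $\tau\le\mu(t)$. Thus $\sigma$ carries Lebesgue measure on $(0,|J|]$ to Lebesgue measure on $J$, and the last integral equals $\int_Jh\dd t$.
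\end{proof}

\end{document}
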